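# A short consistency proof for Laslett's line segment problem

Claude

*Autonomous unpublished manuscript*

Line segments are seen through an irregular window, so that one segment may appear as several pieces. Van Zwet (2004) estimated the length distribution from the likelihood that the pieces would have if they were independent. He showed that, when segments and window are jointly ergodic, the estimator is consistent for the mean length and for the distribution function on a fixed interval $[0,\tau]$. We give a short proof, and obtain almost sure convergence in place of convergence in probability. We also make explicit the conditions used in the original proof. The window does not affect the intensity of the segments, its chords have positive finite intensity, and some of them are longer than $\tau$. The estimator satisfies the first-order conditions for its two tail parameters.

*Keywords:* ergodic theorem; line segment process; nonparametric maximum likelihood estimation; self-consistency

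## 1. Introduction

Geologists who survey a rock surface see its fractures only where the rock is bare. On the map of the Lac du Bonnet site in Manitoba studied by van Zwet (2004), the bare region is so ragged that a fracture may show up as several pieces, which cannot be matched afterwards. Recovering the distribution of the fracture lengths from such data is a version of the line segment problem of Laslett (1982).

For Poisson segments observed in an interval, Wijers (1995) proved that the nonparametric maximum likelihood estimator (NPMLE) is consistent; see also Gill (1994). Van Zwet (2004, Theorem 2) proved consistency for irregular planar windows, with ergodicity in place of independence. We know of no later proof of that theorem. Gill and Keiding (2010) and Pawlas and Zikmundová (2019) discuss the NPMLE and its competitors.

Van Zwet constructs a pilot estimator, a device he traces to Murphy (1994), Gill (1994), Wijers (1995) and Hansen and van Zwet (2001). He proves that the pilot is consistent, and then compares it with the NPMLE in Hellinger distance along a differentiable submodel. This requires laws of large numbers for two ratios whose denominators are estimated and may be small, a step which he leaves to the reader.

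Our proof needs none of these steps. Let $r$ be the ratio of the fitted to the true intensity, and sum the non-negative quantity $r+1/r-2$ over the pieces. For censored pieces, $r$ has a fixed denominator and a monotone numerator, so the ergodic theorem applies to it directly. The terms $1/r$ need no limit theorem, because they are the terms of the likelihood equations. Two uses of one Fubini identity then show that the sum per unit area tends to zero.

Testing the likelihood equations of a convex model against the truth is an old idea; see Jewell (1982), Groeneboom and Wellner (1992) and van de Geer (1993). From van Zwet we take the model, the intensity formulas, which we derive again, and the idea of applying the ergodic theorem to pieces counted by their left endpoints. Our contribution is the symmetric comparison just described.

Section 2 gives the assumptions, Section 3 the estimator and Section 4 the proof. The Appendix shows that two conditions which van Zwet uses tacitly cannot be dropped.

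## 2. Notation and statement of the problem

Let $\Phi$ be a process of line segments in the plane, called *fractures*, and let $\mathcal W$ be a random closed set. The pair $(\Phi,\mathcal W)$ is stationary. Given $\mathcal W$, the left endpoints, lengths and orientations of the fractures have intensity measure

$$\lambda\,d\vec s\,dF(x)\,dJ(\theta). \tag{1}$$

Here $0<\lambda<\infty$, $F$ is a distribution on $(0,\infty)$ with finite mean $\mu$, and $J$ is a known distribution on $(-\pi/2,\pi/2)$. Put $B_t=[-t/2,t/2]^2$ and $W_n=\mathcal W\cap B_n$, and fix $\tau>0$. We observe the fractures in $W_n$, and we wish to estimate $\mu$ and the restriction of $F$ to $[0,\tau]$.

Lines are measured by $dr\,dJ(\theta)$, where $r$ is the signed distance to the origin. As in van Zwet (2004), almost every line is assumed to meet each $W_n$ in finitely many intervals. A *chord* of a closed set is a component of its intersection with a line. A *piece* is a component of its intersection with a fracture. Single points are ignored, and a segment *starts* at its left endpoint.

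For $A\subset(0,\infty]$, let $\nu(A)$ be the expected number of chords of $\mathcal W$ that start in $B_1$ and have length in $A$, integrated over all lines. Put $b(y)=\nu(y,\infty]$ and $\kappa=b(0)$. Let $a(y)$ be the probability that $\mathcal W$ contains a given segment of length $y$, averaged over its orientation with respect to $J$, and put $w=a(0)$. We assume throughout that

$$0<\kappa<\infty,\qquad a(\tau)>0. \tag{2}$$

The points of $\mathcal W$ at distance less than $y$ from the start of their chord have mean area fraction $w-a(y)$. A chord of length $l$ contains a length $\min(l,y)$ of such points. Hence

$$w-a(y)=\int\min(l,y)\,d\nu(l)=\int_0^y b(t)\,dt. \tag{3}$$

These assumptions are all used by van Zwet, although his Theorem 2 lists only ergodicity. His formula (2) takes the intensity (1) conditionally on the window. His Lemma 1 needs $\kappa<\infty$ for $f(l)=1$, and $\kappa>0$ for $f(l)=l$. The condition $a(\tau)>0$ says that chords longer than $\tau$ occur, which he assumes in the proof of his Lemma 3.

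Each piece receives a label $(y,\delta)$. If its length is at most $\tau$, then $y$ is that length, and the *type* $\delta\in\{0,1,2\}$ is the number of its endpoints that are not endpoints of the fracture. Longer pieces are labelled $(\tau,3)$. Let $N_\delta$ be the measure on $(0,\tau]$ with mass $n^{-2}$ at $y$ for each piece of $W_n$ labelled $(y,\delta)$. Write $|\cdot|$ for total mass and put $m_n=\sum_\delta|N_\delta|$. We usually omit the index $n$ from measures of pieces and from estimates.

Let $\nu_n$ be $n^{-2}$ times the counting measure of the chord lengths of $W_n$, integrated over all lines. The estimator depends on the window only through four numbers:

$$w_n=\int l\,d\nu_n=\frac{\operatorname{area}(W_n)}{n^2},\qquad \kappa_n=|\nu_n|,\qquad a_n=\int(l-\tau)_+\,d\nu_n,\qquad b_n=\nu_n(\tau,\infty).$$

## 3. The nonparametric estimator

### 3.1. A linear parametrization

A *parameter* is a triple $(M,G,H)$, where $M$ is a finite measure on $(0,\tau]$ and $G,H\ge0$. It determines two non-increasing functions on $[0,\tau]$,

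$$g(y)=M[y,\tau]+G,\qquad h(y)=\int(x-y)_+\,dM(x)+(\tau-y)G+H.$$

The true parameter is

$$dM=\lambda\,dF\ \text{ on }(0,\tau],\qquad G=\lambda(1-F(\tau)),\qquad H=\lambda\int_\tau^\infty(1-F(x))\,dx.$$

For this parameter $g(y)=\lambda(1-F(y-))$ and $h(y)=\lambda\int_y^\infty(1-F(x))\,dx$, so $g(0)=\lambda$ and $h(0)=\lambda\mu$.

**Lemma 1.** *Let $u,v$ be real numbers and $\sigma_1,\sigma_2$ finite measures on $(0,\tau]$. Put*

$$\alpha(x)=u+vx-\sigma_1(0,x]-\int(x-y)_+\,d\sigma_2(y).$$

*Then every parameter satisfies*

$$\int\alpha\,dM+\int g\,d\sigma_1+\int h\,d\sigma_2+\alpha(\tau)G+(v-|\sigma_2|)H=u\,g(0)+v\,h(0).$$

**Proof.** Insert the definitions of $g$ and $h$. By Fubini's theorem, both sides equal $\int(u+vx)\,dM(x)+(u+v\tau)G+vH$. □

Take $(u,v)=(w,\kappa)$, $d\sigma_1=2b(y)\,dy$ and $\sigma_2=\nu$ on $(0,\tau]$. Since $\int(x-y)_+\,d\nu(y)=\int_0^x(\kappa-b(t))\,dt$, formula (3) gives $\alpha=a$. Thus every parameter satisfies

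$$\int a\,dM+\int_0^\tau 2bg\,dy+\int_{(0,\tau]}h\,d\nu+a(\tau)G+b(\tau)H=w\,g(0)+\kappa\,h(0). \tag{4}$$

### 3.2. Likelihood equations

If the labels formed a Poisson process, their log-likelihood per unit area would be, up to a constant,

$$L=\int\log M\{y\}\,dN_0+\int\log g\,dN_1+\int\log h\,dN_2+|N_3|\log(a_nG+b_nH)-w_ng(0)-\kappa_nh(0).$$

Let $(\hat M,\hat G,\hat H)$ be a parameter for which $\hat g$, $\hat h$ and $\hat c=a_n\hat G+b_n\hat H$ are positive at the observations of types 1, 2 and 3, respectively. Define

$$\hat a(x)=w_n+\kappa_nx-\int_{(0,x]}\frac{dN_1}{\hat g}-\int\frac{(x-y)_+}{\hat h(y)}\,dN_2(y),\qquad \hat b=\kappa_n-\int\frac{dN_2}{\hat h},\qquad \rho=\int\frac{dN_3}{\hat c}.$$

We call this parameter an *NPMLE* if

$$\hat a\,d\hat M=dN_0, \tag{5}$$

$$w_n\hat g(0)+\kappa_n\hat h(0)=m_n, \tag{6}$$

$$\hat a(\tau)\ge\rho a_n,\qquad \hat b\ge\rho b_n. \tag{7}$$

The resulting estimates are

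$$\hat F_n(x)=\frac{\hat M(0,x]}{\hat g(0)},\qquad \hat\mu_n=\frac{\hat h(0)}{\hat g(0)}=\frac1{\kappa_n}\Big(\frac{m_n}{\hat g(0)}-w_n\Big). \tag{8}$$

Every maximizer of $L$ is an NPMLE in this sense. Rescaling $M$ on an arbitrary Borel set gives (5), rescaling the whole triple gives (6), and increasing $G$ or $H$ gives (7). The same holds for sieved maximizers, where $M$ is confined to a set containing the uncensored lengths.

To recover van Zwet's notation, put

$$m_n\,d\hat Q(x)=(w_n+\kappa_nx)\,d\hat M(x),\qquad m_n\hat Q\{\dagger\}=(w_n+\kappa_n\tau)\hat G,\qquad m_n\hat Q\{\ddagger\}=\kappa_n\hat H.$$

Then (6) says that $\hat Q$ is a probability measure, and (8) is his (24)–(25). His self-consistency equations (37) become (5) together with

$$\hat G\,(\hat a(\tau)-\rho a_n)=0,\qquad \hat H\,(\hat b-\rho b_n)=0.$$

Our definition therefore also covers every self-consistent $\hat Q$ with mass at $\dagger$ and $\ddagger$, whether or not it maximizes $L$. Van Zwet relies on such mass in his Lemma 4, where $\hat Q$ must dominate the pilot. Self-consistency alone does not imply consistency; see the Appendix.

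## 4. Consistency

From now on $(M,G,H)$, $g$ and $h$ are the true values. Lemma 2 computes the intensity of the labels, and Lemma 3 is the corresponding law of large numbers. Neither involves the estimator. The proof of Theorem 2 is then deterministic.

We use the following case of the spatial ergodic theorem (Nguyen and Zessin 1979, Corollary 4.20).

**Theorem 1 (Nguyen and Zessin).** *Let $\xi$ be a stationary ergodic random measure on $\mathbb R^2$ with $\mathrm E\,\xi(B_1)<\infty$. Then, for each real $t$, $n^{-2}\xi(B_{n+t})\to\mathrm E\,\xi(B_1)$ almost surely.*

The random measures below are translation-covariant functions of $(\Phi,\mathcal W)$, so they are ergodic when that pair is.

Put $c=a(\tau)G+b(\tau)H$ and $m=\lambda(w+\kappa\mu)$. Define functions $p_\delta,\hat p_\delta$ and finite measures $\beta_\delta$ on $(0,\tau]$ as follows.

| $\delta$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
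| $p_\delta$ | $a$ | $g$ | $h$ | $c$ |
| $\hat p_\delta$ | $\hat a$ | $\hat g$ | $\hat h$ | $\hat c$ |
| $\beta_\delta$ | $M$ | $2b(y)\,dy$ | $\nu$ | unit mass at $\tau$ |

Let $N^*_\delta(B)$ be the counting measure of the $y$-values of those pieces of $\mathcal W$ that have type $\delta$ and start in $B$.

**Lemma 2.** *The mean measure of $N^*_\delta(B_1)$ is $p_\delta\,d\beta_\delta$. The masses of these four measures add up to $m$.*

**Proof.** Consider first the pieces that start where their fracture starts. Let $x$ be the length of the fracture and $l$ the distance from its start to the right end of the chord. By (1), the intensity of $(x,l)$ per unit area is the product of $\lambda\,dF(x)$ and the measure with tail $a(l)$. By (3), the latter has density $b$ on $(0,\infty)$. The piece has type 0 if $x\le\min(l,\tau)$, type 3 if $\min(x,l)>\tau$, and type 1 otherwise. These cases contribute $a\,dM$, $a(\tau)G$ and $gb\,dy$, respectively.

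Every other piece starts where a chord starts, at an interior point of its fracture. Let $l$ be the length of the chord and $x$ the length of fracture to the right of that point. Write $d\vec s=dt\,dr$ in (1), where $t$ is position along the line. The intensity of $(x,l)$ per unit area is then $\lambda(1-F(x))\,dx\,d\nu(l)$. The piece has type 1 if $x\le\min(l,\tau)$, type 3 if $\min(x,l)>\tau$, and type 2 otherwise. These cases contribute $gb\,dy$, $b(\tau)H$ and $h\,d\nu$, respectively.

Adding the contributions proves the first claim, and (4) gives the second. □

**Lemma 3.** *Assume (1) and (2), and let $(\Phi,\mathcal W)$ be ergodic. Then the following hold almost surely.*

(i) *There are measures $N^\circ_\delta\le N_\delta$, carried by $\{p_\delta>0\}$, such that $N_0^\circ=N_0$, $\sum_\delta|N_\delta^\circ|\to m$, and*

$$\int\frac{\varphi}{p_\delta}\,dN^\circ_\delta\to\int_{\{p_\delta>0\}}\varphi\,d\beta_\delta \tag{9}$$

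*uniformly over monotone functions $\varphi:(0,\tau]\to[0,1]$.*

(ii) $(m_n,w_n,\kappa_n,a_n,b_n)\to(m,w,\kappa,a(\tau),b(\tau))$.

**Proof.** (i) Let $N^\circ_\delta$ be the part of $N_\delta$ due to pieces of $\mathcal W$ that start in $B_n$ and keep their label when cut down to $B_n$. By Lemma 2, it is almost surely carried by $\{p_\delta>0\}$. A piece of $W_n$ of type 0 is a whole fracture, so $N_0^\circ=N_0$. Every piece starting in $B_{n-3\tau}$ keeps its label, so

$$N^*_\delta(B_{n-3\tau})\le n^2N^\circ_\delta\le N^*_\delta(B_n).$$

By Theorem 1 and Lemma 2, $\int f\,dN_\delta^\circ\to\int fp_\delta\,d\beta_\delta$ almost surely, for each $f\ge0$ for which the limit is finite. The choice $f=1$ gives the total mass. The choice $f=\mathbf 1_I/p_\delta$ on $\{p_\delta>0\}$ is allowed because $\beta_\delta$ is finite, and it gives (9) for the indicator of an interval $I$.

As in the Glivenko–Cantelli theorem, convergence for a suitable countable family of intervals implies uniform convergence over all intervals. This proves (9), since $\varphi=\int_0^1\mathbf 1_{\{\varphi>t\}}\,dt$ and each set $\{\varphi>t\}$ is an interval.

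(ii) By (i), $\liminf m_n\ge m$. The pieces of $\mathcal W$ that start in $B_n$ number $mn^2+o(n^2)$, so it remains to count those that enter $B_n$ from outside. A fracture has at most one such piece. If it has one, the fracture either starts in $B_{n+2}\setminus B_n$ or has length at least 1 inside this frame. Let $\xi(B)$ be the number of fractures starting in $B$ plus the total fracture length in $B$, so that $\mathrm E\,\xi(B_1)=\lambda(1+\mu)$. The count is at most $\xi(B_{n+2})-\xi(B_n)$, which is $o(n^2)$ by Theorem 1. Hence $m_n\to m$.

Theorem 1 applied to area in $\mathcal W$ gives $w_n\to w$. On each line, the chords of $W_n$ coincide with the chords of $\mathcal W$ starting in $B_n$, apart from at most two in either list. The lines meeting $B_n$ have measure at most $\sqrt2\,n$. So Theorem 1 gives $\int f\,d\nu_n\to\int f\,d\nu$ for each bounded $f\ge0$. Take $f(l)=1$, $\mathbf 1_{\{l>\tau\}}$ and $\min(l,\tau)$, and use (3). □

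**Theorem 2.** *Assume (1) and (2), and let $\Phi$ and $\mathcal W$ be jointly ergodic. Then, almost surely, every sequence of NPMLEs, that is, of solutions of (5)–(7), satisfies*

$$\sup_{0\le x\le\tau}|\hat F_n(x)-F(x)|\to0\qquad\text{and}\qquad\hat\mu_n\to\mu.$$

**Proof.** Fix an outcome for which the conclusions of Lemma 3 hold. Note that $w\ge a\ge a(\tau)>0$ on $[0,\tau]$.

*Bounds.* By (6), $\hat g(0)$ and $\hat h(0)$ stay bounded as $n\to\infty$. Hence so do $|\hat M|$, $\hat G$, $\hat H$, $\hat c$ and the monotone functions $\hat g$ and $\hat h$. The function $w_n+\kappa_nx-\hat a(x)$ is non-negative and non-decreasing. By (7) it is at most $w_n+\kappa_n\tau$, and $\rho\le(w_n+\kappa_n\tau)/a_n$ is bounded too. Thus each $\hat p_\delta$ is a difference of uniformly bounded monotone functions, and (9) applies to it.

*The comparison.* Put

$$D_n=\int\frac{(\hat a-a)^2}{a}\,d\hat M+\sum_{\delta=1}^3\int\frac{(\hat p_\delta-p_\delta)^2}{p_\delta\,\hat p_\delta}\,dN^\circ_\delta\ \ge0.$$

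Expand the squares and use $\hat a\,d\hat M=dN_0^\circ$ to get

$$D_n=\sum_{\delta=0}^3\int\frac{\hat p_\delta}{p_\delta}\,dN^\circ_\delta+\int a\,d\hat M+\sum_{\delta=1}^3\int\frac{p_\delta}{\hat p_\delta}\,dN_\delta^\circ-2\sum_{\delta=0}^3|N_\delta^\circ|.$$

By (9), the first sum is at most $\sum_{\delta=0}^3\int\hat p_\delta\,d\beta_\delta+o(1)$, because $p_0>0$ and $\hat p_\delta\ge0$ for $\delta\ge1$. In the second sum, increase $N^\circ_\delta$ to $N_\delta$. Regrouping gives $D_n\le S_n+T_n-2m+o(1)$, where

$$S_n=\int a\,d\hat M+\int_0^\tau2b\hat g\,dy+\int_{(0,\tau]}\hat h\,d\nu+\hat c,$$

$$T_n=\int\hat a\,dM+\int\frac g{\hat g}\,dN_1+\int\frac h{\hat h}\,dN_2+\rho c.$$

We have $\hat c=a(\tau)\hat G+b(\tau)\hat H+o(1)$. So (4), applied to the estimated parameter, and (6) give

$$S_n=w\hat g(0)+\kappa\hat h(0)+o(1)=m+o(1).$$

By (7), $\rho c=\rho(a_nG+b_nH)+o(1)\le\hat a(\tau)G+\hat bH+o(1)$. Apply Lemma 1 to the true parameter, with $(u,v)=(w_n,\kappa_n)$, $d\sigma_1=dN_1/\hat g$ and $d\sigma_2=dN_2/\hat h$. Then $\alpha=\hat a$ and $v-|\sigma_2|=\hat b$, so

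$$T_n\le w_ng(0)+\kappa_nh(0)+o(1)=m+o(1).$$

Therefore $D_n\to0$.

*Conclusion.* By (5) and the Cauchy–Schwarz inequality,

$$\sup_{x\le\tau}\Big|\hat M(0,x]-\int_{(0,x]}\frac{dN_0}{a}\Big|\le\int\frac{|\hat a-a|}{a}\,d\hat M\le\Big(\frac{D_n|\hat M|}{a(\tau)}\Big)^{1/2}\to0.$$

Together with (9), this shows that $\hat M(0,x]\to M(0,x]$ uniformly. Hence $\hat g-g=\hat G-G+o(1)$ uniformly on $[0,\tau]$. Moreover,

$$\int(\hat g-g)^2\,\frac{dN_1^\circ}{g}\le\hat g(0)D_n\to0,\qquad\int\frac{dN_1^\circ}{g}\to\beta_1\{g>0\}.$$

The last limit is positive, since $g(0+)=\lambda>0$ and $b(0+)=\kappa>0$. It follows that $\hat G\to G$, and so $\hat g(0)\to\lambda$. Now (8) shows that $\hat F_n\to F$ uniformly on $[0,\tau]$ and that $\hat\mu_n\to(m/\lambda-w)/\kappa=\mu$. □

## Appendix. Two conditions that cannot be dropped

**The inequalities (7).** Maximize $L$ subject to $H=0$, with $M$ carried by the uncensored lengths. The maximizer solves all the self-consistency equations. However, $\hat H=0$ gives $\hat\mu_n=\int_0^\tau(1-\hat F_n(x))\,dx$. If $F(\tau)<1$, the two conclusions of Theorem 2 cannot both hold.

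**The condition $\kappa>0$.** Let $\mathcal W=\mathbb R^2$, so that $\kappa=0$, and let $\tau=1/10$. Start a horizontal fracture at each point of a uniformly shifted copy of $\mathbb Z^2$. Give the fractures independent lengths, equal to $\tau/2$ or $2\tau$ with probability $1/2$ each. This model is ergodic, and

$$w_n=1,\qquad\kappa_n=b_n=1/n,\qquad a_n=1-\tau/n.$$

With probability $3/5$, no fracture meets a vertical line with abscissa in $\frac12\mathbb Z$. On this event $N_1=N_2=0$ for every $n$. Equations (5) and (6) then give

$$(1+\tau/n)\hat G+\hat H/n=|N_3|,$$

while the second inequality in (7) gives

$$(1-\tau/n)\hat G+\hat H/n\ge|N_3|.$$

Hence $\hat G=0$ and $\hat H=n|N_3|$. So $\hat F_n(\tau)=1$ for large $n$, although $F(\tau)=1/2$, and $\hat\mu_n\to\infty$.
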